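# THE PRICE OF ADAPTATION IN VARIABLE SELECTION FOR SPARSE NONNEGATIVE NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the nonzero components of a sparse vector of $n$ nonnegative normal means when neither their number nor their values are known. A selector is judged by its regret, the expected number of errors it makes in excess of the best threshold rule. Let the fraction of nonzero means be at most $n^{-\beta}$. For $1/3\le\beta<1$, we prove that the minimax regret is asymptotic to
$$\frac1{2\pi^2}\cdot\frac{1+\sqrt{1-\beta}}{1-\sqrt{1-\beta}}\cdot\ln\ln n,$$
both for fixed and for iid means. It is attained by a randomized selector that does not depend on $\beta$. For $0<\beta<1/3$, the minimax regret has order $n^{1-3\beta}/\sqrt{\ln n}$. If the means are iid and the fraction is known, the displayed formula holds for all $0<\beta<1$. In the iid model, therefore, knowing the amount of sparsity lowers the minimax regret to first order if and only if $\beta<1/3$.

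*Key words and phrases:* sparse normal mixture, variable selection, Hamming risk, empirical Bayes, compound decision problem, exact minimax constant.

## §1. Introduction

In this paper, we ask how many additional errors a variable selection procedure must make because it knows neither how many nonzero means there are nor how large they are. The question is prompted by Wang and Stepanova [17]. Continuing the work of Meinshausen and Rice [10] and Cai et al. [5], they estimate the fraction of nonzero means in a two-point normal mixture, because this fraction is used to tune a selector. We find out what such knowledge is worth, and we do not assume that the nonzero means are equal.

Suppose that we observe
$$X_j=m_j+\xi_j,\qquad j=1,\dots,n,\tag{1}$$
where $\xi_j\sim N(0,1)$, $m_j\ge0$, and all the variables $m_j,\xi_j$ are independent. The means may be random or fixed. Let $G$ be the average of their $n$ distributions, and let $\varepsilon=G((0,\infty))$ be the fraction of nonzero means. For $0<\beta<1$ and $r\ge0$, denote by $\mathcal P_n(\beta,r)$ the set of all models $P$ of the form (1) with
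$$\varepsilon\le n^{-\beta},\qquad G\big((0,\sqrt{2r\ln n})\big)=0 .$$
When $r=0$, the nonzero means are arbitrary positive numbers. Two subsets are of main interest: the *mixture models* $\mathcal M_n(\beta,r)$, in which the $m_j$ are iid, and the *sequence models* $\mathcal F_n(\beta,r)$, in which they are fixed.

Put $\eta_j=\mathbb I(m_j>0)$. A selector is a possibly randomized statistic $\widetilde\eta$ with values in $\{0,1\}^n$. Its Hamming risk is $\mathbf E|\widetilde\eta-\eta|=\mathbf E\sum_j|\widetilde\eta_j-\eta_j|$. Let $R^*(P)$ be the smallest Hamming risk of a rule $\widetilde\eta_j=\mathbb I(X_j\ge t)$, where $t$ is chosen by an oracle who knows $P$. In a mixture model this is the Bayes risk. In a sequence model it is the benchmark of Robbins [13], the least risk of a rule that applies one function to every coordinate. The *regret* of a selector and the *minimax regret* over a class $\mathcal C$ are
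$$\operatorname{Reg}(\widetilde\eta,P)=\mathbf E_P|\widetilde\eta-\eta|-R^*(P),\qquad \mathcal R(\mathcal C)=\inf_{\widetilde\eta}\sup_{P\in\mathcal C}\operatorname{Reg}(\widetilde\eta,P).$$
These are numbers of errors, not divided by $n$ or by $n\varepsilon$.

Earlier results on adaptive selection in sparse models control the leading term of the risk. Butucea et al. [4] obtain almost full and exact selection without knowing the sparsity. Bogdan et al. [3] show that false discovery rate thresholding attains the Bayes risk up to a factor $1+o(1)$ in a sparse scale mixture. For the two-point location mixture, Neuvial and Roquain [11] bound its regret by $O(n^{1-\beta}/\sqrt{\ln n})$ when the power of the Bayes rule stays away from 0 and 1. Abraham et al. [1] allow unequal means and attain the minimax risk adaptively, with a remainder $o(n^{1-\beta})$.

Outside the sparse setting, the support line procedure of Soloff et al. [14] has regret of order $n^{1/3}$ for a fixed regular mixture with known null proportion. For two completely specified distributions, Hannan and Van Ryzin [8] obtain bounded regret under regularity conditions. For linear and quadratic losses, regret bounds involving powers of $\ln n$ are given in [9] and [12], respectively.

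To state our main result, put
$$a_-=\max\{\sqrt r,\,1-\sqrt{1-\beta}\},\qquad a_+=1+\sqrt{1-\beta},\qquad \kappa(\beta,r)=\frac{a_+}{2\pi^2a_-}.\tag{2}$$
We prove that if $1/3\le\beta<1$ and
$$\sqrt r<1+\tfrac12\sqrt{1-\beta},\tag{3}$$
in particular if $0\le r\le1$, then
$$\mathcal R(\mathcal M_n(\beta,r))\sim\mathcal R(\mathcal F_n(\beta,r))\sim\kappa(\beta,r)\ln\ln n .$$
One selector, free of $\beta$ and $r$, attains this value. Thus the oracle may make polynomially many errors, yet learning an arbitrary distribution of the means adds only a multiple of $\ln\ln n$. We also show that the value $\beta=1/3$ is critical when $r=0$. To our knowledge, neither the order nor the constant of this minimax regret was known.

The following notation is used below. The standard normal density and cdf are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We write
$$T=\sqrt{2\ln n},\qquad L=\ln\ln n,\qquad\delta=L^{-1/2},$$
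and always take $n$ sufficiently large. The relation $u_n\sim v_n$ means $u_n/v_n\to1$, and $u_n\asymp v_n$ means that this ratio is bounded away from 0 and $\infty$. The letters $c,C$ denote positive constants that may change from line to line.

## §2. Variable selection with unknown sparsity and unknown means

### 2.1. Preliminaries

The observations with zero and nonzero means have intensities
$$\lambda_0(x)=n(1-\varepsilon)\varphi(x),\qquad\lambda_1(x)=n\int_{(0,\infty)}\varphi(x-\mu)\,G(d\mu).$$
Put $\lambda=\lambda_0+\lambda_1$, $D=\lambda_1-\lambda_0$ and $\ell=\ln(\lambda_1/\lambda_0)$, with $\ell\equiv-\infty$ if $\varepsilon=0$. For $\varepsilon>0$ the function $\ell$ is increasing. Hence the oracle selects $j$ when $D(X_j)>0$, and
$$R^*(P)=\int\min(\lambda_0,\lambda_1)\,dx.\tag{4}$$

The inequality $D(x)>0$ can be written as $\lambda(x)>2n(1-\varepsilon)\varphi(x)$. The left side can be estimated directly, and on the right $\varepsilon$ enters only through $1-\varepsilon$. Inserting a density estimator here is the familiar local false discovery rate approach (see [15]). The difficulty is to estimate $\lambda$ efficiently at a point near which it may grow very fast in both directions.

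For this purpose we introduce kernels $k_b$, $\delta T\le b\le2T$. Put $W=(1+\delta)(T+b)/(2\pi)$ and
$$\Psi_b(z)=1-\exp\left(-\frac{L\ln n}{\cos\big((z-(b-T)/4)/W\big)}\right),\qquad k_b(v)=\frac1{2\pi}\int_{\mathbb R}\Psi_b(i\omega)e^{-i\omega v}\,d\omega .\tag{5}$$
The kernel $k_b$ is real. It is close to a sinc kernel, as are the efficient kernels for analytic densities (see [7]), but its two tails decay at prescribed exponential rates.

### 2.2. A family of selectors and upper bound on the regret

The selector $\widehat\eta=\widehat\eta(\widetilde\varepsilon)$ takes as input a guess $\widetilde\varepsilon\in[0,1/\ln n]$ of $\varepsilon$. In the absence of information, we take $\widetilde\varepsilon=0$.

**Algorithm for the construction of $\widehat\eta$.**

1. Define $x_0$ by $n\bar\Phi(x_0)=L^{3/2}$. Draw $U$ and $V$ uniformly on $[0,1]$, independently of each other and of everything else. Put
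$$N(x)=\#\{i:X_i>x\},\qquad\tau(x)=2n(1-\widetilde\varepsilon)\varphi(x),\qquad J(x)=\sqrt{Tn\varphi(x)}.$$

2. For $y\in[0,n]$, let $b(y)$ be the smallest point of the grid $\delta T(U+\mathbb Z)$ that is not less than $\sqrt{2\ln(1+y)}+\delta T$.

3. If $X_j<0$, set $\widehat\eta_j=0$. If $0\le X_j\le x_0$, set
$$\widehat\eta_j=\mathbb I\Big(\sum_{i\ne j}k_{b(N(X_j))}(X_i-X_j)>\tau(X_j)+VJ(X_j)\Big).$$

4. If $X_j>x_0$, set $\widehat\eta_j=\mathbb I(X_j\ge\widehat t\,)$, where $\widehat t$ is the smallest minimizer of $2n\bar\Phi(t)-\#\{i:X_i\ge t\}$ over $t\in[x_0,\infty]$.

Step 4 is the support line procedure of [14], restricted to the extreme tail. In step 3, the rank of $X_j$ takes the place of an estimate of the sparsity and determines the kernel.

**Theorem 1.** *Let $0<\beta<1$, $r\ge0$ and $\gamma>0$. There are constants $C$ and $n_0$, depending only on $\beta,r,\gamma$, such that for all $n\ge n_0$, $P\in\mathcal P_n(\beta,r)$ and $\widetilde\varepsilon\in[0,1/\ln n]$,*
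$$\operatorname{Reg}(\widehat\eta(\widetilde\varepsilon),P)\le(\kappa(\beta,r)+\gamma)\ln\ln n+C\,\frac{n^{1-\beta}(\widetilde\varepsilon-\varepsilon)^2}{\sqrt{\ln n}}.\tag{6}$$

### 2.3. Lower bounds

The next two theorems show that both terms of (6) are needed. For $0<c_0\le1$, let $\mathcal M_n^{c_0}(\beta,r)$ consist of the mixtures in $\mathcal M_n(\beta,r)$ with $\varepsilon=c_0n^{-\beta}$. In this class the fraction of nonzero means is known.

**Theorem 2.** *Let $0<\beta<1$ and $0<c_0\le1$, and let $r\ge0$ satisfy* (3)*. If $\mathcal C_n$ is $\mathcal M_n^{c_0}(\beta,r)$ or $\mathcal F_n(\beta,r)$, then*
$$\liminf_{n\to\infty}\frac{\mathcal R(\mathcal C_n)}{\ln\ln n}\ge\kappa(\beta,r).$$

**Theorem 3.** *Let $0<\beta<1/3$, and let $\mathcal C_n(\beta,r)$ stand for $\mathcal M_n(\beta,r)$ or $\mathcal F_n(\beta,r)$. Then*
$$\mathcal R(\mathcal C_n(\beta,0))\asymp n^{1-3\beta}/\sqrt{\ln n},$$
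*and $\widehat\eta(0)$ attains this order. Moreover, for every $\gamma\in(0,1-3\beta)$ there is $r>0$ such that $\mathcal R(\mathcal C_n(\beta,r))\ge n^{1-3\beta-\gamma}$ for all large $n$.*

Taking $\widetilde\varepsilon=0$ or $\widetilde\varepsilon=\varepsilon$ in Theorem 1 and applying Theorem 2, we obtain the exact asymptotics.

**Corollary.** *Let $r\ge0$ satisfy* (3)*.*

(i) *If $1/3\le\beta<1$, the minimax regrets over $\mathcal M_n(\beta,r)$, $\mathcal F_n(\beta,r)$ and $\mathcal P_n(\beta,r)$ are all asymptotic to $\kappa(\beta,r)\ln\ln n$, and $\widehat\eta(0)$ attains this value.*

(ii) *For every $0<\beta<1$, we have $\mathcal R(\mathcal M_n^1(\beta,r))\sim\kappa(\beta,r)\ln\ln n$.*

### 2.4. Discussion

Consider mixtures with $r=0$. If the expected number of nonzero means is $n^{1-\beta}\le n^{2/3}$, being told $\varepsilon$ does not improve even the constant in the minimax regret. If $\beta<1/3$, it lowers the regret from a power of $n$ to a multiple of $\ln\ln n$. The last assertion of Theorem 3 shows that this gap persists for small $r>0$, where all nonzero means tend to infinity.

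Theorem 1 also tells how good an estimator of $\varepsilon$ needs to be. If $\widetilde\varepsilon\in[0,1/\ln n]$ is computed from independent data, (6) applies conditionally. For $\varepsilon=n^{-\beta}$, the second term is then negligible as soon as $\mathbf E(\widetilde\varepsilon/\varepsilon-1)^2=O(n^{3\beta-1})$. This is a much weaker requirement than the rate $n^{\beta-1+o(1)}$ considered in [5, 17] for two-point mixtures with $r>\beta$.

The constant (2) arises as follows. Near the oracle threshold, the slope of $\ln\lambda$ can increase abruptly by as much as $a_+T$. At such a point, the efficient variance for estimating $\lambda$ is about $a_+TL\lambda/(2\pi^2)$. The regret is this variance divided by $\lambda\ell'$, and $\ell'$ can be as small as $a_-T$. Mixtures with several nonzero values can approach both extremes at once.

Two cases are not settled here. When (3) fails, Theorem 1 holds, but we do not claim that its constant is sharp. When $\beta<1/3$, $r>0$ and $\varepsilon$ is unknown, we do not determine the order of the minimax regret. All the results are asymptotic, and the tuning of the algorithm was chosen to simplify the proofs.

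## §3. Proof of Theorem 1

In this section, constants depend only on $\beta$ and $r$, and all bounds are uniform in $P\in\mathcal P_n(\beta,r)$ and $\widetilde\varepsilon$. We begin with two lemmas.

**Lemma 1.** *If $0\le x\le T$ and $\ell(x)\ge-1$, then $\ell'(x)\ge a_-T-2$.*

**Proof.** The probability measure $\Pi(d\mu)=n\varphi(x-\mu)G(d\mu)/\lambda_1(x)$ on $(0,\infty)$ has mean $\ell'=\ell'(x)$. Hence $\ell'\ge\sqrt r\,T$. By Jensen's inequality,
$$e^{\ell'^2/2-\ell'x}\le\int e^{\mu^2/2-\mu x}\,\Pi(d\mu)=\frac{\varepsilon}{1-\varepsilon}e^{-\ell(x)}\le e^2n^{-\beta}.$$
Therefore $(T-\ell')^2\le T^2-2\ell'x+\ell'^2\le(1-\beta)T^2+4$, which gives the claim. □

**Lemma 2.** *Put $w_b(v)=\max(e^{-Tv},e^{bv})$. Uniformly in $b\in[\delta T,2T]$,*
$$\int k_b^2w_b\,dv\le(1+o(1))\frac{(T+b)L}{2\pi^2},\qquad\|k_b\|_\infty\le M:=CTL,\qquad\|k_b\|_1\le CL,\tag{7}$$
$$\sup_{\mu\in\mathbb R}\Big|\int k_b(v)\varphi(v-\mu)\,dv-\varphi(\mu)\Big|\le n^{-2}.\tag{8}$$

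**Proof.** Let $z=a+i\omega$ with $-T/2\le a\le b/2$. Put $y=\omega/W$, and let $\zeta$ be the argument of the cosine in (5). Then $|\operatorname{Re}\zeta|\le\pi/(2+2\delta)$, so
$$(\delta/2)\cosh y\le\operatorname{Re}\cos\zeta\le|\cos\zeta|\le\cosh y .$$
Since $\ln n=e^L$ and $|1-e^{-w}|\le\min(2,|w|)$ for $\operatorname{Re}w\ge0$, it follows that
$$|1-\Psi_b(z)|\le\exp\big(-\tfrac12\sqrt L\,e^{L-|y|}\big),\qquad|\Psi_b(z)|\le\min\big(2,\,4L^{3/2}e^{L-|y|}\big).\tag{9}$$
Using the first bound for $|y|\le L$ and the second for $|y|>L$, we get
$$\int\big|\Psi_b(a+i\omega)-\mathbb I(|\omega|\le WL)\big|^p\,d\omega\le CW\ln L,\qquad p=1,2.\tag{10}$$
The case $p=1$, $a=0$ gives the bound on $\|k_b\|_\infty$.

By Cauchy's theorem, $e^{av}k_b(v)=(2\pi)^{-1}\int\Psi_b(a+i\omega)e^{-i\omega v}d\omega$. Let $k^0(v)=\sin(WLv)/(\pi v)$, so that $\|k^0\|_2^2=WL/\pi$. Plancherel's identity and (10), with $a=-T/2$ and $a=b/2$, yield
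$$\|k_b\sqrt{w_b}-k^0\|_2^2\le CW\ln L .$$
This proves the first bound in (7). The third follows by the Cauchy–Schwarz inequality, because $\int w_b^{-1}dv=1/T+1/b$.

The left side of (8) is at most $\int|1-\Psi_b(i\omega)|e^{-\omega^2/2}d\omega$. For $|\omega|\le2T$ we have $|y|\le4\pi$, so $|1-\Psi_b|\le n^{-c\sqrt L}$ by (9). The remaining part of the integral is $O(n^{-4})$. □

We now split the errors, and the integral (4), into three parts according to whether the observation lies in $(-\infty,0)$, in $I=[0,x_0]$, or in $(x_0,\infty)$. We shall use the elementary relations
$$x_0<T,\qquad x_0\sim T,\qquad\min_I\lambda_0\sim TL^{3/2},\qquad\int_I\lambda_0^{-1/2}dx\le CT^{-3/2}L^{-3/4}.\tag{11}$$

**Step 1: the outer intervals.** For $x<0$ we have $\lambda_1\le n\varepsilon\varphi<\lambda_0$, so $\widehat\eta$ agrees with the oracle there.

Let $N_0(t)=\#\{j:\eta_j=0,\ X_j\ge t\}$. Among the observations exceeding $x_0$, a threshold $t\ge x_0$ almost surely makes
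$$\#\{j:\eta_j=1,\ X_j>x_0\}+2N_0(t)-\#\{j:X_j\ge t\}$$
errors. Thus $\widehat t$ makes at most $4\sup_{t\ge x_0}|N_0(t)-n\bar\Phi(t)|$ more errors there than the oracle. Let $n'$ be the number of zero means. Given $\eta$, the process $(N_0(t)-n'\bar\Phi(t))/\Phi(t)$ is a martingale as $t$ decreases. By Doob's inequality, the expectation of the supremum is at most $CL^{3/4}+\varepsilon L^{3/2}$. The outer intervals therefore contribute at most $CL^{3/4}$ to the regret.

**Step 2: the kernel estimator.** Fix $x\in I$ and put $S=\mathbf EN(x)$. By Bernstein's inequality, $|N(x)-S|\le S/2+C\ln n$ with probability at least $1-n^{-3}$. On this event,
$$\big|\sqrt{2\ln(1+N(x))}-\sqrt{2\ln(1+S)}\big|\le C\sqrt L=o(\delta T).$$
Hence, outside an event of probability at most $n^{-3}$, the number $b(N(x))$ belongs to a set $\mathcal B(x)\subset[\delta T,2T]$ whose only source of randomness is $U$. This set has at most two elements, and it has one element with probability $1-o(1)$, uniformly in $x$. Its elements satisfy
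$$\sqrt{2\ln(1+S)}\le b\le\sqrt{2\ln(1+S)}+3\delta T.\tag{12}$$

For such $b$ and all real $v$,
$$\lambda(x+v)\le(\lambda(x)+1)\,w_b(v).\tag{13}$$
Indeed, $\varphi(x+v-\mu)\le\varphi(x-\mu)e^{(\mu-x)v}$. This handles all $\mu\ge0$ when $v\le0$, and all $\mu\le x+b$ when $v>0$. For $\mu>x+b$ we have $\varphi(x+v-\mu)\le\varphi(0)e^{bv-b^2/2}$. Since $nG((x+b,\infty))\le2S\le2e^{b^2/2}$, these means contribute at most $e^{bv}$.

Condition on $U$. For $b\in\mathcal B(x)$, put $\widehat\lambda_b(x)=\sum_{i=1}^nk_b(X_i-x)$ and $Z_b=\widehat\lambda_b(x)-\mathbf E\widehat\lambda_b(x)$. Lemma 2 and (13) give
$$|\mathbf E\widehat\lambda_b(x)-\lambda(x)|\le n^{-1},\qquad\operatorname{Var}Z_b\le(1+o(1))\frac{(T+b)L}{2\pi^2}\lambda(x)\le CTL\lambda(x).\tag{14}$$

We use the nonuniform Berry–Esseen inequality [2]. It states that independent centered variables $Y_i$ with $\sigma^2=\sum\mathbf EY_i^2>0$ satisfy
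$$\Big|\mathbf P\Big(\sum Y_i\ge z\Big)-\bar\Phi(z/\sigma)\Big|\le\frac{C\sum\mathbf E|Y_i|^3}{(\sigma+|z|)^3}.$$
The summands of $Z_b$ are bounded by $2M$, so the sum of their third absolute moments is at most $2M\sigma^2$. Let $s$ satisfy $s^2\ge\operatorname{Var}Z_b$ and $s^2\ge cTL\lambda(x)$. Then $M/s\le CL^{-1/4}$ by (11). For either sign and all $y>0$, we obtain
$$\mathbf P(\pm Z_b\ge ys)\le Q(y):=\bar\Phi(y)+CL^{-1/4}\min(y^{-1},y^{-3}).\tag{15}$$
The function $Q$ is decreasing, $Q(y)\le Cy^{-3}$, and $\int_0^\infty yQ(y)\,dy=1/4+o(1)$.

**Step 3: an auxiliary rule.** Define
$$\psi(x;X)=\mathbb I\big(\widehat\lambda_{b(N(x))}(x)>\tau(x)+VJ(x)\big).$$
Let $X^{(j)}$ be the sample with $X_j$ replaced by an independent copy $X_j'$, and put $\eta^\circ_j=\psi(X_j;X^{(j)})$. The sample $X^{(j)}$ has the law of $X$ and is independent of $(X_j,\eta_j)$. Hence the contribution of $I$ to the regret of $\eta^\circ$ equals
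$$\int_I|D(x)|\,q(x)\,dx,\qquad q(x)=\mathbf P\big(\psi(x;X)\ne\mathbb I(D(x)>0)\big).\tag{16}$$

We may assume that $\gamma$ is small. Let $I_\gamma=\{x\in I:|\ell(x)|\le\gamma\}$. If this set is empty, the terms involving it below are absent. Otherwise, by Lemma 1, it is an interval of length at most $C\gamma/T$. Let $\Lambda$ be the value of $\lambda_0$ at one of its points, and put $u=D/\lambda_0=e^\ell-1$. Since $|(\ln\lambda_0)'|\le T$ on $I$ and $\lambda_1\le n\varepsilon\varphi(0)$, we have on $I_\gamma$
$$\Big|\frac{\lambda_0}\Lambda-1\Big|\le C\gamma,\qquad\Big|\frac\lambda{2\Lambda}-1\Big|\le C\gamma,\qquad\frac{du}{dx}\ge(1-C\gamma)a_-T,\qquad\Lambda\le n^{1-\beta}.\tag{17}$$

Put $\Delta=|\widetilde\varepsilon-\varepsilon|\le1/\ln n$. By (14), the quantity $\widehat\lambda_b-\tau-VJ$ differs from $D+Z_b$ by at most $H:=3\Delta\lambda_0+2J$. By (11), $H=o(\lambda_0)$ uniformly on $I$. Thus $I_0=\{x\in I:\gamma|D|\le H\}$ is contained in $I_\gamma$. On $I_0$ we have $|u|\le C\gamma^{-1}(\Delta+\sqrt{T/\Lambda})$, and changing the variable to $u$ gives
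$$\int_{I_0}|D|\,dx\le C\gamma^{-2}\big(n^{1-\beta}\Delta^2/T+1\big).\tag{18}$$

For $x\in I\setminus I_0$, a wrong decision made with the kernel $k_b$ requires $-\operatorname{sign}(D)Z_b\ge(1-\gamma)|D|$. Apply (15), sum over $b\in\mathcal B(x)$, and average over $U$. This gives
$$q(x)\le n^{-3}+(1+o(1))\,Q\big((1-\gamma)|D(x)|/s\big)$$
for any nonrandom $s$ admissible in (15) for all these $b$. The term $n^{-3}$ contributes at most $n^{-2}$ to (16).

On $I_\gamma$ we have $S\le n\bar\Phi(x)+n\varepsilon\le Cn^{1-\beta}$. By (12), $T+b\le(a_++o(1))T$. In view of (14) and (17), we may take $s^2=(1+C\gamma)a_+TL\Lambda/\pi^2$. Therefore
$$\int_{I_\gamma}|D|\,Q\Big(\frac{(1-\gamma)|D|}s\Big)dx\le(1+C\gamma)\frac{2s^2}{\Lambda a_-T}\int_0^\infty yQ(y)\,dy\le(1+C\gamma)\kappa(\beta,r)L.\tag{19}$$

On $I\setminus I_\gamma$ we have $|D|\ge c\gamma\lambda$, and we take $s^2=CTL\lambda$. By (11), the corresponding integral is at most
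$$C\gamma^{-2}(TL)^{3/2}\int_I\lambda^{-1/2}dx\le C\gamma^{-2}L^{3/4}.\tag{20}$$

**Step 4: comparison of $\widehat\eta$ with $\eta^\circ$.** For $X_j\in I$, the two decisions can differ for two reasons.

First, they may use different kernels. This requires $b(N(X_j))\ne b(N(X_j)+1)$. The integers $N(X_j)$ are almost surely distinct, and the monotone function $b(\cdot)$ has at most $C/\delta$ jumps. So this happens for at most $C\sqrt L$ indices.

Second, the kernel may be the same, while the extra summand $k_b(X_j'-X_j)$ changes the decision. Condition on $X_j=x$ and rename $X'_j$ as $X_j$. Integrating over $V$, we bound the probability of this event by
$$n^{-3}+\mathbf E\sum_{b\in\mathcal B(x)}\frac{|k_b(X_j-x)|}{J(x)}\;\mathbb I\Big(\Big|\sum_{i\ne j}k_b(X_i-x)-\tau(x)\Big|\le J(x)+M\Big).$$
Given $U$, the two factors are independent, and $\mathbf E|k_b(X_j-x)|\le\|k_b\|_1\le CL$. The event in the indicator implies $|\widehat\lambda_b-\tau|\le J+2M\le C\sqrt{TL\lambda}$. By (14) and Chebyshev's inequality, its probability is at most $C\min\{1,TL\lambda/(\lambda-\tau)^2\}$. Thus the expected number of indices of the second kind is at most
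$$n^{-2}+CL\int_I\frac\lambda J\min\Big\{1,\frac{TL\lambda}{(\lambda-\tau)^2}\Big\}dx.\tag{21}$$

Here $\lambda-\tau=\lambda_0(u-u_0)$ with a constant $u_0=O(\Delta)$. By (17), the integral over $I_\gamma$ is at most
$$\frac CT\sqrt{\frac\Lambda T}\int_{\mathbb R}\min\Big\{1,\frac{TL}{\Lambda(u-u_0)^2}\Big\}du\le\frac{C\sqrt L}T.$$
Off $I_\gamma$ we have $|\lambda-\tau|\ge c\gamma\lambda$. By (11), the integral there is at most $C\gamma^{-2}TL\int_IJ^{-1}dx\le C\gamma^{-2}L/T$. Hence (21) tends to zero.

Combining Steps 1 and 4 with (16) and (18)–(20), we find
$$\operatorname{Reg}(\widehat\eta,P)\le(1+C\gamma)\kappa(\beta,r)L+C\gamma^{-2}\big(L^{3/4}+n^{1-\beta}\Delta^2/T\big).$$
Since $\gamma$ can be taken arbitrarily small, the theorem follows. □

## §4. Proofs of Theorems 2 and 3

### 4.1. Auxiliary results

Consider a mixture model and any selector. Let $A_j$ be the set of values of $X_j$ for which $\widetilde\eta_j=1$, with the other observations and the randomization held fixed. This random set is independent of $(X_j,\eta_j)$. By (4),
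$$\operatorname{Reg}(\widetilde\eta,P)=\frac1n\sum_{j=1}^n\mathbf E\int\big(\max(D(x),0)-D(x)\,\mathbb I(x\in A_j)\big)\,dx.\tag{22}$$
The integrand equals $|D|$ where $A_j$ disagrees with the oracle, and it vanishes elsewhere.

Lower bounds pass to sequence models by a standard concavity argument (cf. [12]).

**Lemma 3.** *Uniformly over all selectors and all $P\in\mathcal M_n(\beta,r)$ with $\varepsilon\le n^{-\beta}/2$,*
$$\sup_{P'\in\mathcal F_n(\beta,r)}\operatorname{Reg}(\widetilde\eta,P')\ge\operatorname{Reg}(\widetilde\eta,P)-o(1).$$

**Proof.** Draw $m=(m_1,\dots,m_n)$ according to $P$, and let $P_m$ be the sequence model with these means. The functional (4) is concave in $G$, so $\mathbf ER^*(P_m)\le R^*(P)$. Hence $\mathbf E\operatorname{Reg}(\widetilde\eta,P_m)\ge\operatorname{Reg}(\widetilde\eta,P)$. It remains to note that $|\operatorname{Reg}|\le n$ and that $P_m\notin\mathcal F_n(\beta,r)$ with probability at most $\exp(-cn^{1-\beta})$. □

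The next lemma supplies the least favourable perturbation. Its proof uses classical interpolation by Blaschke products (see [16]).

**Lemma 4.** *Fix $\alpha_1<a_0<\alpha_2$ and $0<\gamma<1/2$, and put $\Omega=(1-2\gamma)(\alpha_2-\alpha_1)L/\pi$. There is a finite sum $h(u)=\sum_ih_ie^{c_iu}$, with $c_i\in(a_0,\alpha_2)$, $h_i\in\mathbb R$ and $\sum_i|h_i|\le n^{o(1)}$, such that*
$$\Big|h(u)-e^{a_0u}\frac{\sin\Omega u}{\Omega u}\Big|\le\frac{\max(e^{\alpha_1u},e^{\alpha_2u})}{\ln n},\qquad u\in\mathbb R.\tag{23}$$

**Proof.** The function
$$\chi(z)=\tan\frac{\pi\big(z-(\alpha_1+\alpha_2)/2\big)}{2(\alpha_2-\alpha_1)}$$
maps the strip $\alpha_1<\operatorname{Re}z<\alpha_2$ conformally onto the unit disc. Since $1-|\tan\zeta|^2=\cos(2\operatorname{Re}\zeta)/|\cos\zeta|^2$, the points $y=\chi(a_0+i\omega)$ with $|\omega|\le\Omega$ satisfy
$$1-|y|\ge c(\ln n)^{2\gamma-1}.$$

Let $d=\lceil(\ln n)^{1-\gamma}\rceil$. Take equally spaced points $y_1,\dots,y_d$ spanning a fixed nondegenerate compact subinterval of $\chi((a_0,\alpha_2))$. Put $c_i=\chi^{-1}(y_i)$ and
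$$B(y)=\prod_{i=1}^d\frac{y-y_i}{1-y_iy}.$$
The squared modulus of the $i$th factor is $1-(1-y_i^2)(1-|y|^2)/|1-y_iy|^2$. So $|B(y)|\le\exp(-c(\ln n)^\gamma)$ at the points $y$ above.

Let $f$ be bounded and analytic in the disc. Apply the residue theorem to $f(\zeta)/(B(\zeta)(\zeta-y))$ on circles with radii tending to one. This gives
$$\Big|f(y)-\sum_{i=1}^d\frac{B(y)}{B'(y_i)(y-y_i)}f(y_i)\Big|\le\frac{|B(y)|}{1-|y|}\sup|f|.$$
We have $|B(y)/(y-y_i)|\le C$ and $|B'(y_i)|\ge(c/d)^d$. Thus the coefficients of $f(y_i)$ are bounded by $(Cd)^d=n^{o(1)}$. Now take $f=\exp(u\chi^{-1})$, for which $\sup|f|=\max(e^{\alpha_1u},e^{\alpha_2u})$. Averaging over $\omega\in[-\Omega,\Omega]$ and taking real parts yields (23). □

### 4.2. Proof of Theorem 2

By Lemma 3, it suffices to treat $\mathcal M_n^{c_0}(\beta,r)$. Write $\varepsilon=c_0n^{-\beta}$.

**Step 1: a one-parameter family.** By (3), we can fix $a_1$ and $a_2$, arbitrarily close to $a_-$ and $a_+$ respectively, so that
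$$1<a_2<a_+,\qquad a_-<a_1<(1+a_2)/2 .$$
Then $(a_i-1)^2<1-\beta$ for $i=1,2$. Fix $t<1$ so close to 1 that $(a_i-t)^2<t^2-\beta$ for $i=1,2$ and $a_1<(t+a_2)/2$. Next fix $a_0,\alpha_1,\alpha_2$ with
$$t/2<\alpha_1<a_0<\alpha_2<(t+a_2)/2,\qquad a_0>\max(a_1,t).$$
The difference $\alpha_2-\alpha_1$ can be made arbitrarily close to $a_2/2$. Finally, fix $p,\gamma\in(0,1/2)$, put $\bar a=(1-p)a_1+pa_2$, and take $h$ from Lemma 4. Constants may now depend on all these choices.

We use the coordinate $u=T(x-tT)$ and set
$$\Lambda=\lambda_0(tT)\asymp n^{1-t^2},\qquad\theta_n=T\Lambda^{-1/2},\qquad g(a)=(1-\varepsilon)n^{(a-t)^2-t^2}.$$
Then $\lambda_0=\Lambda\exp(-tu-u^2/(2T^2))$. An atom of $G$ of mass $g(a)$ at the point $aT$ contributes exactly $e^{au}$ to $\lambda_1/\lambda_0$. Also, $g(a)\le n^{-\beta-c}$ for $a\in[a_1,a_2]$, and $\theta_n\le n^{-c}$.

For $|\theta|\le\theta_n$, let $G_\theta$ have the following atoms:

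- mass $1-\varepsilon$ at $0$;
- mass $(1-p)g(a_1)$ at $a_1T$ and mass $pg(a_2)$ at $a_2T$;
- mass $(\theta_n|h_i|+\theta h_i)g(c_i)$ at each point $c_iT$;
- the remaining mass $\rho(\theta)$ at $4T$.

All the masses are nonnegative and $\rho(\theta)\ge\varepsilon/2$. So these mixtures belong to $\mathcal M_n^{c_0}(\beta,r)$. For them,
$$\frac D{\lambda_0}=F(\theta,u):=(1-p)e^{a_1u}+pe^{a_2u}-1+\theta_n\sum_i|h_i|e^{c_iu}+\theta h(u)+\frac{\rho(\theta)}{g(4)}e^{4u}.$$
Here $g(4)\ge n^8/2$. Since $t<c_i<(t+a_2)/2$, we also have
$$|\rho'(\theta)|\le\sum_i|h_i|g(c_i)\le n^{(t^2-\beta)/4-t^2+o(1)}.\tag{24}$$

**Step 2: the Fisher information.** The information in the whole sample is $\mathcal I(\theta)=\int(\partial_\theta\lambda)^2\lambda^{-1}dx$, where
$$\partial_\theta\lambda=\lambda_0h(u)+n\rho'(\theta)\varphi(x-4T).$$
For the first summand,
$$\int\frac{\lambda_0^2h^2}\lambda\,dx\le\frac\Lambda T\int h^2(u)w(u)\,du,\qquad w(u)=\frac{e^{-tu}}{1+(1-p)e^{a_1u}+pe^{a_2u}}.$$
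The function $\max(e^{2\alpha_1u},e^{2\alpha_2u})w(u)$ is integrable, because $t<2\alpha_1<2\alpha_2<t+a_2$. The function $e^{2a_0u}w(u)$ is bounded and continuous, and equals $1/2$ at zero. By (23) and the approximate identity property of the Fejér kernel, $\int h^2w\,du\sim\pi/(2\Omega)$.

For the second summand, use $\lambda\ge n\rho(\theta)\varphi(x-4T)$ and (24). The corresponding integral is at most $n\rho'^2/\rho\le\Lambda n^{-(t^2-\beta)/2+o(1)}$. By Minkowski's inequality, uniformly in $\theta$,
$$\mathcal I(\theta)\le(1+o(1))\frac{\pi\Lambda}{2T\Omega}.\tag{25}$$

**Step 3: reduction to estimating the threshold.** Put $u_n=\theta_n^{1/2}$. Uniformly in $|u|\le u_n$ and $|\theta|\le\theta_n$,
$$\partial_uF=\bar a+o(1),\qquad\partial_\theta F=1+o(1),\qquad F(\theta,0)=o(u_n),$$
where the second relation follows from (23). Thus $F(\theta,\cdot)$ has a unique zero $u(\theta)$ in $(-u_n,u_n)$, and $u'(\theta)=-(1+o(1))/\bar a$. On this interval, $|D|\ge(1-o(1))\Lambda\bar a\,|u-u(\theta)|$.

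Express the set $A_j$ from (22) in the coordinate $u$. Define $\widehat u_j$ as $u_n$ minus the Lebesgue measure of $A_j\cap[-u_n,u_n]$. This is a statistic. Let $y_-$ and $y_+$ be the measures of the parts of $[-u_n,u(\theta)]$ and $[u(\theta),u_n]$ on which $A_j$ disagrees with the oracle. Then $\widehat u_j-u(\theta)=y_+-y_-$. The integral of $|u-u(\theta)|$ over these two parts is at least $(y_-^2+y_+^2)/2\ge(y_+-y_-)^2/2$. Consequently, writing $P_\theta$ for the mixture with mixing distribution $G_\theta$,
$$\operatorname{Reg}(\widetilde\eta,P_\theta)\ge(1-o(1))\frac{\Lambda\bar a}{2T}\cdot\frac1n\sum_{j=1}^n\mathbf E_\theta(\widehat u_j-u(\theta))^2.\tag{26}$$

Give $\theta$ the prior density $\theta_n^{-1}\cos^2(\pi\theta/(2\theta_n))$ on $[-\theta_n,\theta_n]$. Its Fisher information is $\pi^2/\theta_n^2=\pi^2\Lambda/T^2$, which is negligible compared with the right side of (25). The van Trees inequality (see [6]), with all expectations including the prior, gives
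$$\mathbf E(\widehat u_j-u(\theta))^2\ge\frac{(\mathbf Eu'(\theta))^2}{\mathbf E\,\mathcal I(\theta)+\pi^2/\theta_n^2}\ge(1-o(1))\frac{2T\Omega}{\pi\Lambda\bar a^2}.$$
By (26), the maximum regret of every selector is at least
$$(1-o(1))\frac\Omega{\pi\bar a}=(1-o(1))\frac{(1-2\gamma)(\alpha_2-\alpha_1)}{\pi^2\bar a}\,L.$$
We can take $p$ and $\gamma$ arbitrarily small, $\alpha_2-\alpha_1$ arbitrarily close to $a_2/2$, and $(a_1,a_2)$ arbitrarily close to $(a_-,a_+)$. The last fraction then approaches $\kappa(\beta,r)$. □

### 4.3. Proof of Theorem 3

The upper bound is (6) with $\widetilde\varepsilon=0$. For the lower bounds, we replace some of the zero means by nonzero ones that the data cannot tell from zeros.

We need a signed measure $\nu$ of total mass 1 on an interval $[a,2a]$, $a>0$, such that
$$\|\varphi*\nu-\varphi\|_1\le n^{-3}.\tag{27}$$
Let $|\nu|$ be its variation measure and $\|\nu\|$ its total variation norm. Write $\delta_y$ for the unit mass at $y$. For $r=0$, take $a=n^{-3}$ and $\nu=\delta_a$, so that $\|\nu\|=1$.

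For the last assertion of the theorem, take $a=\sqrt r\,T$ and $d=\lceil(\gamma/6)\ln n\rceil$. Let $\nu$ put on the nodes $a(1+i/d)$, $0\le i\le d$, the Lagrange weights for extrapolation to zero. Its moments of orders $1,\dots,d$ vanish, and
$$\|\nu\|\le\sum_{i=0}^d\frac{(2d)^d}{i!\,(d-i)!}\le(4e)^d\le Cn^{2\gamma/5}.$$
The Cauchy–Schwarz inequality and the Hermite expansion give
$$\|\varphi*\nu-\varphi\|_1^2\le\sum_{k>d}\frac{(\int y^k\,\nu(dy))^2}{k!}\le(4e)^{2d}\sum_{k>d}\Big(\frac{48er}\gamma\Big)^k.$$
Thus (27) holds if $r>0$ is small enough. We also require $r<\beta/16$.

In both cases, put $\epsilon=n^{-\beta}/6$, $\mu=\sqrt{2\ln(1/\epsilon)}$, $\varrho=\epsilon/\|\nu\|$, and
$$G_0=(1-2\epsilon)\delta_0+\epsilon\delta_\mu+\varrho|\nu|,\qquad G_1=G_0+\varrho(\nu-\delta_0).$$
These probability measures define mixtures in $\mathcal M_n(\beta,r)$ with $\varepsilon\le n^{-\beta}/2$. Let $D_0$ and $D_1$ be the corresponding functions $D$. By (27), the two laws of the sample are within $n^{-2}$ in total variation, and $\|D_1-D_0-2n\varrho\varphi\|_1\le n^{-2}$. So, with an error $O(1/n)$, the regret under $G_1$ is given by (22) with $D=D_0+2n\varrho\varphi$ and with the expectation taken under $G_0$.

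We have $D_0=n\varphi F_0$, where
$$F_0(x)=e^{\mu(x-\mu)}-1+2\epsilon+\varrho\int e^{xy-y^2/2}\,|\nu|(dy).$$
On the interval $|x-\mu|\le1/\mu$, the last term is at most $\epsilon e^{2a(\mu+1)}=o(1)$, and $\varphi(x)\ge c\epsilon$. There $F_0$ increases from below $-1/2$ to above $0$, with derivative at most $3\mu$. Hence $-3\varrho/2\le F_0\le-\varrho/2$ on a subinterval of length at least $\varrho/(3\mu)$. On this subinterval,
$$D_0\le-cn\epsilon\varrho,\qquad D_0+2n\varrho\varphi\ge cn\epsilon\varrho ,$$
so every decision is wrong for one of these two functions. By (22), the sum of the two regrets is at least
$$\frac{cn\epsilon\varrho^2}\mu-O(1/n)\ge\frac{c\,n^{1-3\beta}}{\|\nu\|^2\sqrt{\ln n}}-O(1/n).$$
Substituting the bounds on $\|\nu\|$ proves both lower bounds for mixtures. Lemma 3 carries them over to sequence models. □
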